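# An explicit algorithm of almost linear cost for state and rate constrained distributed control of sparse parabolic systems on scenario trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study linear-quadratic control of a parabolic system with pointwise bounds on the state and on its time derivative. The control is distributed and has no hard bounds. The equation is approximated by the forward Euler scheme with $\tau\|A\|\leqslant1$, and the time mesh may branch into an arbitrary scenario tree. The spatial matrix $A$ has a bounded number of nonzero entries per row. It is either symmetric positive semidefinite or satisfies a discrete maximal regularity estimate with a fixed constant.

We construct a deterministic explicit method which reaches accuracy $\varepsilon$ in $N_t^{o(1)}N\log N\log(1/\varepsilon)$ real operations, where $N$ is the number of unknowns and $N_t$ is the number of time nodes. The method coarsens in time only. Its cost estimate is independent of the spatial geometry, the data, the bounds and the control cost. We also show that, if node-dependent control bounds are added, the one-dimensional mesh heat equation encodes dense systems of linear inequalities with coefficients $\pm1$ in linear size.

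**Key words:** optimal control, state constraints, rate constraints, scenario tree, multilevel method, computational complexity

## Introduction

In thermal processing, both the temperature and the rate of its change must stay within prescribed limits. After discretization these requirements give very large quadratic programs. If the process is subject to random disturbances, the time mesh becomes a tree of scenarios and the programs grow further. A natural question is whether such a system can be optimized at about the cost of simulating it.

A. Lapin, E. Laitinen and S. Lapin [1] proposed explicit Uzawa-type methods for the heat equation with bounds on the control, the state and its time derivative. Their preconditioners give a mesh-independent rate when the state is unconstrained. For the constrained problem they observed such a rate numerically and left it unproved.

The general estimates known to us are far from linear. For a fixed horizon the Hessian has condition number of order $N_t^2$, so the standard bound for accelerated gradient methods is of order $N_t$ passes over the mesh per digit. One interior point step based on the Riccati recursion costs $O(N_tN_x^3)$ operations, where $N_x$ is the number of spatial nodes [2]; see [3] for such recursions on trees. The methods of [4], [5] are nearly linear only for small treewidth. Multigrid in time is used to precondition linear optimality systems [6]. Almost linear algorithms are known for obstacle problems with a graph Laplacian [7] and for convex network flows [8]. Our Hessian contains the square of the spatial operator and does not belong to these classes.

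In this paper we construct an explicit method for problems with bounds on the state and its time derivative and with an unconstrained distributed control. We assume that the spatial matrices are sparse, that $\tau\|A\|\leqslant1$, and that a maximal regularity estimate holds. The last assumption is automatic for a fixed symmetric positive semidefinite matrix. All iterates are admissible, the error in the goal function after $k$ iterations is at most $2^{-k}J(y^0)$, and one iteration costs $N_t^{o(1)}N\log N$ operations (Theorem 2). Thus the result covers rough coefficients, irregular domains of any dimension and diffusion on graphs of bounded degree. The bounds may change from node to node and may be equalities. No Slater condition or information on the active set is needed.

The method rests on two observations. First, the spatial coupling can be moved to about one in $K$ time nodes at the price of a condition number $O(K^2)$, that is, of $O(K)$ accelerated iterations. Second, all constraints between two such nodes can be replaced by three convex functions of one variable, with a loss of a factor 3 whatever $K$ is (Lemma 5). The coarse problem again consists of state terms and rate terms, so the construction can be repeated.

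The combination of recursive preconditioning, inexact acceleration and compression of scalar convex functions is taken from Chen, Peng and Wang [7]. For linear systems, recursions of this kind go back to [9]. The elimination in [7] is restricted to vertices of degree one, whereas here whole constrained paths have to be eliminated. The proof of Lemma 5 is modelled on the conformal decompositions of network programming [10].

Hard bounds on the control, which are present in [1], are not covered. They can be penalized (Remark 1), and Section 4 exhibits an obstacle to including them in the same generality. We count arithmetic operations, comparisons and square roots in exact real arithmetic. The absolute constants are large, and we make no claim about practical running times.

## 1. Formulation of the problem, approximation

Our prototype is the equation $\partial y/\partial t-\operatorname{div}(a\nabla y)=u+r$ with homogeneous initial and boundary conditions. Here $u$ is the control and $r$ is a given, possibly random, source.

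Let $\omega_x$ be a set of $N_x$ spatial nodes, and let $(\cdot,\cdot)_x$ and $\|\cdot\|_x$ be the Euclidean product and norm in $\mathbb R^{N_x}$. The time mesh $\omega_t$ is a tree with root $0$ and $N_t$ other nodes. Put $N=N_xN_t$. A node $j\ne0$ has a parent $j^-$ and a probability $\pi_j>0$. Unless $j$ is a leaf, $\pi_j$ is the sum of the probabilities of its children. The deterministic problem is the case $j^-=j-1$, $\pi_j=1$.

Mesh functions $z=(z_j)$, $z_j\in\mathbb R^{N_x}$, always vanish at the root. We write

$$\|z\|^2=\sum_{j\ne0}\pi_j\|z_j\|_x^2,\qquad (Rz)_j=z_j-z_{j^-}.$$

The state equation is

$$(Ly)_j\equiv\frac{y_j-y_{j^-}}{\tau}+A_jy_{j^-}=u_j+r_j,\qquad j\neq0. \tag{1}$$

We suppose that the nonzero entries of all $A_j$ lie in a common pattern with at most $d\geqslant1$ positions in each row, and that for a known constant $c_0$

$$\tau\|A_j\|\leqslant1\quad\forall j,\qquad \|Ry\|\leqslant c_0\,\tau\|Ly\|\quad\forall y. \tag{2}$$

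The second inequality is the mesh form of the estimate $\|\partial y/\partial t\|_{L_2}\leqslant c_0\|u+r\|_{L_2}$.

**Lemma 1.** *Let $A_j=A$ be symmetric and positive semidefinite, and let $\tau\|A\|\leqslant1$. Then (2) holds with $c_0=2$.*

*Proof.* The squared norm is an average over the paths from the root to the leaves, so it suffices to treat one path. Put $v=\tau Ly$. In an eigenbasis of $A$ each component satisfies $y_j=qy_{j-1}+v_j$ with $q\in[0,1]$. Hence

$$(Ry)_j=v_j-\sum_{i\geqslant0}(1-q)q^iv_{j-1-i},$$

where $v_i=0$ for $i\leqslant0$. The convolution kernel has $\ell_1$-norm at most 1. □

Choose weights $\gamma_j(x)\geqslant0$, a target $y_d$ and $\alpha>0$, and set

$$J(y)=\frac12\sum_{j\ne0}\sum_{x\in\omega_x}\pi_j\gamma_j(x)\bigl(y_j(x)-y_{dj}(x)\bigr)^2+\frac\alpha2\|Ly-r\|^2.$$

This includes distributed, final and partial observation. Let $I_{jx}$ and $I'_{jx}$ be closed intervals, which may be unbounded or consist of one point. The mesh optimal control problem is

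$$\min_{y\in Y}J(y),\qquad Y=\{y:\ y_j(x)\in I_{jx},\ (Ry)_j(x)\in\tau I'_{jx}\ \ \forall j\ne0,\ x\in\omega_x\}. \tag{3}$$

The control is recovered as $u=Ly-r$.

**Lemma 2.** *In $O(N)$ operations one can find a point of $Y$ or establish that $Y$ is empty. If $Y\neq\emptyset$, then (3) has a unique solution $y^*$, and*

$$\frac\alpha2\|u-u^*\|^2\leqslant J(y)-J(y^*)\qquad\forall y\in Y. \tag{4}$$

*Proof.* Fix $x$. The values of $y_j(x)$ which can be continued admissibly to the subtree of $j$ form the interval

$$V_j=I_{jx}\cap\bigcap_{i:\,i^-=j}(V_i-\tau I'_{ix}),\qquad I_{0x}=\{0\}.$$

Compute these intervals from the leaves to the root. If none is empty, choose admissible values in the opposite order. The other assertions hold because $L$ is invertible and $J(y)-\frac\alpha2\|Ly\|^2$ is convex. □

## 2. Mesh problems on a coarse time tree

Let $\mathcal F$ be the class of convex functions $f:\mathbb R\to\mathbb R\cup\{+\infty\}$ whose domain is a nonempty closed interval, on which $f$ is continuous and consists of finitely many polynomials of degree at most two. The graph of $\partial f$ is a monotone polygonal line. We store $f$ by this graph and one value. The *size* $|f|$ is one plus the number of vertices of the graph.

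Addition of functions adds their graphs vertically. Infimal convolution with a strongly convex function of $\mathcal F$ adds them horizontally. In both cases the sizes at most add, and the result is found by merging two lists in linear time.

Consider a scalar function $\sum_j[f_j(\xi_j)+g_j(\xi_j-\xi_{j^-})]$ on a tree with $k$ edges. Suppose that its terms belong to $\mathcal F$, are finite at zero and have size $O(s)$, and that the $g_j$ are strongly convex. Eliminating a leaf takes one convolution and one addition. So the minimum, as a function of the value at any chosen node, has size $O(ks)$ and is computed in $O(k^2s)$ operations. Back substitution gives a minimizer at the same cost. A node is fixed at zero by adding an indicator function. We call this standard procedure a *sweep*.

The recursion will run in the following class of *model problems*. Take a rooted tree with $M\leqslant N_t$ edges and positive weights $\pi_j$ which do not increase along any path from the root. They need not be probabilities. We minimize

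$$\Phi(z)=\tfrac12Q[z]+S(z), \tag{5}$$

where

$$Q[z]=\|Rz\|^2+H[z],\qquad H[z]=\sum_{j\ne0}\pi_j(H_jz_{j^-},z_{j^-})_x,$$

$$S(z)=\sum_{j\ne0}\sum_{x\in\omega_x}\bigl[f_{jx}(z_j(x))+g_{jx}((Rz)_j(x))\bigr],\qquad f_{jx},g_{jx}\in\mathcal F. \tag{6}$$

The matrices $H_j$ are symmetric and satisfy $0\leqslant H_j\leqslant E$, where $E$ is the unit matrix. They have a common pattern of at most $d^2N_x$ entries.

Fix an even integer $K\geqslant33^2$.

**Lemma 3.** *If $M>K$, the nonroot nodes can be partitioned in $O(M)$ operations into at most $11M/K$ blocks $B$ with at most $K$ nodes each. Every block has a top $t(B)\notin B$ and a bottom $b(B)\in B$ such that $j^-\in B\cup\{t(B)\}$ for all $j\in B$. Every top is the root or the bottom of another block.*

*Proof.* Put $k=K/2$. Moving from the leaves to the root, let $\sigma(j)$ be one plus the sum of $\sigma$ over the unmarked children of $j$, and mark $j$ if $\sigma(j)\geqslant k$. This marks at most $M/k$ nonroot nodes. Then mark the root and every node which has marked nodes in at least two of its child subtrees. Now at most $2M/k$ nonroot nodes are marked. Each connected component of unmarked nodes has fewer than $k$ nodes and at most one marked child.

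Identify the node $j$ with the edge $(j^-,j)$ and cut the tree at the marked nodes. Each piece has at most $k$ edges, a marked top and at most one other marked node. The pieces which have such a node become blocks with this node as the bottom. There are at most $2M/k$ of them.

Merge the other pieces with a common top greedily into groups of between $k$ and $2k$ edges, leaving at most one smaller group per top. Choose their bottoms arbitrarily. The total number of blocks is at most $5M/k+1\leqslant11M/K$. □

For a deterministic problem one may simply think of runs of $K$ consecutive time steps. If $M\leqslant K$, we use a single block whose top is the root.

**Choice of a preconditioner.** Move the spatial coupling of each block to its top:

$$\bar H[z]=\sum_B\sum_{j\in B}\pi_j(H_jz_{t(B)},z_{t(B)})_x,\qquad D[z]=2\bar H[z]+2K^2\|Rz\|^2. \tag{7}$$

**Lemma 4.** *$Q[z]\leqslant D[z]\leqslant(3K)^2Q[z]$ for all $z$.*

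*Proof.* Let $j\in B$. The path from $t(B)$ to $j^-$ has at most $K-1$ edges, all of weight at least $\pi_j$. Therefore

$$\pi_j\|z_{j^-}-z_{t(B)}\|_x^2\leqslant(K-1)\sum_{i\in B}\pi_i\|(Rz)_i\|_x^2.$$

Sum over $j$ and $B$ and use $0\leqslant H_j\leqslant E$. This gives

$$H[z]\leqslant2\bar H[z]+2K(K-1)\|Rz\|^2,\qquad \bar H[z]\leqslant2H[z]+2K(K-1)\|Rz\|^2,$$

and both estimates follow. □

We now coarsen the problem of minimizing $\Psi=\frac12D+S$, with $S$ of the form (6) and $M>K$. Move the origin to a given point at which $\Psi$ is finite. The resulting linear terms are included in the $f_{jx}$ and the constants are dropped. Thus we may assume $f_{jx}(0)=g_{jx}(0)=0$. Then

$$\Psi(z)=\bar H[z]+\sum_{B,x}G_{Bx}(z(x)),$$

$$G_{Bx}(\xi)=\sum_{j\in B}\bigl[f_{jx}(\xi_j)+g_{jx}(\xi_j-\xi_{j^-})+K^2\pi_j(\xi_j-\xi_{j^-})^2\bigr].$$

Fix $B$ and $x$ and omit them from the notation. Call the path from $t$ to $b$, with both ends included, the *spine*. Define

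$$\begin{aligned}
\varphi_1(p)&=\min\{G(\xi):\ \xi_t=-p,\ \xi_b=0\},\\
\varphi_2(w)&=\min\{G(\xi):\ \xi=w\text{ on the spine}\},\\
\varphi_3(p)&=\min\{G(\xi):\ \xi_t=0,\ \xi_b=p\}.
\end{aligned} \tag{8}$$

These functions belong to $\mathcal F$, are computed by sweeps and satisfy $\varphi_i(0)\leqslant0$.

**Lemma 5.** *For every $\xi$ there is $w\in\mathbb R$ such that*

$$\varphi_1(w-\xi_t)+\varphi_2(w)+\varphi_3(\xi_b-w)\leqslant G(\xi).$$

*Proof.* Number the nodes of the spine $0,\dots,l$ from top to bottom, and minimize $G$ over the values off the spine. This gives

$$\hat G(\xi)=\sum_{i=0}^l\hat f_i(\xi_i)+\sum_{i=1}^l\hat g_i(\xi_i-\xi_{i-1})\leqslant G(\xi),$$

where all terms are convex and nonpositive at zero. If $f$ is such a term and $pq\geqslant0$, convexity gives $f(p)+f(q)\leqslant f(0)+f(p+q)$. Hence

$$f(p)+f(q)+f(0)\leqslant f(p+q). \tag{9}$$

Let $w$ be the point of $[\min_i\xi_i,\max_i\xi_i]$ nearest to zero, and put $\zeta_i=\xi_i-w$. Then $w\zeta_i\geqslant0$ for all $i$. Also $\min_i\zeta_i\leqslant0\leqslant\max_i\zeta_i$, so $\zeta_{k-1}\zeta_k\leqslant0$ for some $k\in\{1,\dots,l\}$. Write $\xi=\xi^1+\xi^2+\xi^3$ on the spine, where

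$$\xi^1_i=\begin{cases}\zeta_i,&i<k,\\0,&i\geqslant k,\end{cases}\qquad \xi^2_i=w,\qquad \xi^3_i=\begin{cases}0,&i<k,\\\zeta_i,&i\geqslant k.\end{cases}$$

At the node $i$ the three values are $w$, $\zeta_i$ and $0$ in some order. On the edge $k$ the three increments are $-\zeta_{k-1}$, $0$ and $\zeta_k$. On every other edge at most one increment is nonzero. So (9) applies to every term, and

$$\hat G(\xi^1)+\hat G(\xi^2)+\hat G(\xi^3)\leqslant\hat G(\xi).$$

The three vectors satisfy the constraints in (8) with the arguments $w-\xi_t$, $w$ and $\xi_b-w$, respectively. □

The *coarse tree* consists of the root and three nodes for each block. These are two new children $m=m(B)$ and $o=o(B)$ of $t(B)$, and the bottom $b=b(B)$, which becomes the child of $m$. The node $o$ is a leaf and only carries the spatial coupling. Put

$$\pi'_m=\pi'_b=\pi_b,\quad \pi'_o=\max_{j\in B}\pi_j,\quad H'_m=H'_b=0,\quad H'_o=\frac1{K\pi'_o}\sum_{j\in B}\pi_jH_j.$$

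This tree has $M'\leqslant33M/K$ edges. Its weights do not increase away from the root, $0\leqslant H'_o\leqslant E$, and the sparsity pattern is unchanged. Let $Q'$ be the corresponding form in (5). For a coarse mesh function $v$ define

$$\Psi'(v)=\bar H[v]+\sum_{B,x}\bigl[\varphi_1(v_m-v_t)+\varphi_2(v_m)+\varphi_3(v_b-v_m)+K\pi'_o(v_o-v_t)^2\bigr].$$

If $\Psi'(v)<\infty$, take in each block the three minimizers in (8) for these arguments, and let $P(v)$ be one third of their sum. It equals $v_t/3$ at the top and $v_b/3$ at the bottom. Hence $P(v)$ is a well-defined function on the fine tree.

**Lemma 6.** *We have $\Psi'=KQ'+S'$, where $S'$ is of the form (6) and consists of at most $N$ terms which are not identically zero, each nonpositive at zero. Moreover,*

$$\min\Psi'\leqslant\min\Psi,\qquad \Psi(P(v))\leqslant\tfrac13\Psi'(v). \tag{10}$$

*Proof.* The spine has at most $K$ edges, all of weight at least $\pi_b$. By the Cauchy inequality, the quadratic form

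$$K^2\sum_{j\in B}\pi_j(\xi_j-\xi_{j^-})^2-K\pi_b(\xi_b-\xi_t)^2$$

is nonnegative. So $G(\xi)-K\pi_b(\xi_b-\xi_t)^2$ is convex. Partial minimization preserves convexity, and therefore $\varphi_1(p)-K\pi_bp^2$ and $\varphi_3(p)-K\pi_bp^2$ belong to $\mathcal F$. These functions and $\varphi_2$ are the $M'N_x\leqslant N$ terms of $S'$.

Given $z$, put $v_b=z_b$ and $v_o=v_t$, and take $v_m=w$ from Lemma 5. Then $\Psi'(v)\leqslant\Psi(z)$, which proves the first inequality. The second follows from the convexity of each $G_{Bx}$ and from $\bar H[P(v)]=\frac19\bar H[v]$. □

Thus $\Psi'/(2K)$ is again a model problem. Its scalar functions may be $K$ times larger in size than the original ones, so they must be compressed. The next lemma is a variant of the compression in [7] which needs no bounds on slopes or breakpoints.

**Lemma 7.** *Let $f\in\mathcal F$, $f(0)\leqslant0$, $\eta>0$, and let $s\geqslant1$ be an integer. In $O(|f|+s)$ operations one can construct $\tilde f\in\mathcal F$ of size $O(s)$ such that:*

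*(i) $\tilde f(p)\leqslant f(p)$ whenever $f(0)-f(p)+qp\leqslant2^s\eta$ for some $q\in\partial f(p)$, in particular for $p=0$;*

*(ii) $2f(p/2)\leqslant\tilde f(p)+\eta$ for all $p$.*

*Proof.* Put

$$e(q)=\sup_p\,[f(0)-f(p)+qp]\geqslant0,\qquad C_i=\{q:\ e(q)\leqslant2^i\eta\},\quad 0\leqslant i\leqslant s.$$

The supremum is attained at $p$ if $q\in\partial f(p)$. The sets $C_i$ are closed intervals containing $\partial f(0)\neq\emptyset$. Since the graph of $\partial f$ is a monotone polygonal line, $I=\{p:\partial f(p)\cap C_s\ne\emptyset\}$ is a closed interval containing zero. Let $\tilde f=+\infty$ outside $I$ and

$$\tilde f(p)=f(0)+\max_{0\leqslant i\leqslant s}\Bigl(\sup_{q\in C_i}qp-2^i\eta\Bigr),\qquad p\in I.$$

For $q\in C_i$ we have $f(0)+qp-2^i\eta\leqslant f(p)$. Hence $\tilde f\leqslant f$ on $I$, which is (i).

Let $p\in I$. Then $p/2\in I$, so there is $q\in\partial f(p/2)\cap C_s$. The least $i$ with $q\in C_i$ satisfies $2^i\eta\leqslant2e(q)+\eta$. Therefore

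$$\tilde f(p)\geqslant f(0)+qp-2e(q)-\eta=2f(p/2)-f(0)-\eta,$$

which gives (ii).

The ends of all $C_i$ and of $I$ are found in one pass along the graph of $\partial f$, by solving quadratic equations. On $I$ the function $\tilde f$ is the upper envelope of at most $2(s+1)$ lines with ordered slopes. This gives the bounds on the size and the cost. □

## 3. Iterative solution method for problem (3)

Write $\operatorname{gap}\Phi(z)=\Phi(z)-\min\Phi$. A *halving step* for $\Phi$ receives a point $z$ and a number $\Gamma>0$ with $\operatorname{gap}\Phi(z)\leqslant\Gamma$. It returns a point whose gap is at most $\Gamma/2$.

Let $\Phi=F+S$, where $S$ is proper, convex and lower semicontinuous and $F$ is differentiable. Suppose that for some positive definite quadratic form $D$ and some $\kappa\geqslant1$

$$\frac1{2\kappa^2}D[z-w]\leqslant F(z)-F(w)-F'(w)(z-w)\leqslant\frac12D[z-w]\qquad\forall z,w. \tag{11}$$

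Put $\Psi_w(z)=F(w)+F'(w)(z-w)+\frac12D[z-w]+S(z)$. Starting from $w^0=z^0$, consider the inexact accelerated method

$$\operatorname{gap}\Psi_{w^{k-1}}(z^k)\leqslant\delta,\qquad w^k=z^k+\frac{k-1}{k+2}(z^k-z^{k-1}),\qquad k\geqslant1. \tag{12}$$

Its convergence is described by the following known result.

**Proposition 1.** *([11, Proposition 2]) If $z^*$ minimizes $\Phi$, the iterates (12) satisfy*

$$\operatorname{gap}\Phi(z^k)\leqslant\frac2{(k+1)^2}\Bigl(D[z^0-z^*]^{1/2}+2\sum_{i=1}^ki\sqrt{2\delta}+\Bigl(2\delta\sum_{i=1}^ki^2\Bigr)^{1/2}\Bigr)^2,\qquad k\geqslant1.$$

Here the result of [11] is applied in the norm $D[\cdot]^{1/2}$, with exact gradients and Lipschitz constant 1.

**Lemma 8.** *Let $\operatorname{gap}\Phi(z^0)\leqslant\Gamma$, $k_*=\lceil6\kappa\rceil$ and $\delta=\Gamma/(9k_*^4)$. Then $\operatorname{gap}\Phi(z^{k_*})\leqslant\Gamma/2$, and*

$$\operatorname{gap}\Psi_{w^k}(z^k)\leqslant20\kappa^4\Gamma,\qquad0\leqslant k<k_*. \tag{13}$$

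*Proof.* By (11), $D[z-z^*]\leqslant2\kappa^2\operatorname{gap}\Phi(z)$. For $1\leqslant k\leqslant k_*$ the two error terms in Proposition 1 add up to at most $3k^2\sqrt{2\delta}\leqslant\sqrt{2\Gamma}$. Hence

$$\operatorname{gap}\Phi(z^k)\leqslant\frac{16\kappa^2\Gamma}{(k+1)^2},$$

which proves the first assertion.

It also follows that $\operatorname{gap}\Phi(z^k)\leqslant4\kappa^2\Gamma$ and $D[z^k-z^*]\leqslant8\kappa^4\Gamma$ for $0\leqslant k\leqslant k_*$. So $D[z^k-w^k]\leqslant32\kappa^4\Gamma$. Finally, (11) gives $\Phi(z)\leqslant\Psi_w(z)\leqslant\Phi(z)+\frac12D[z-w]$, and (13) follows. □

In each step of (12) we start from the previous iterate and the bound (13). This bound has to be reduced only by a factor $O(\kappa^8)$.

For a model problem we take $F=\frac12Q$, the form $D$ from (7) and $\kappa=3K$. Up to a constant, every $\Psi_w$ is then a function $\Psi$ of the kind studied in Section 2. If $M\leqslant K$, then $\bar H=0$, and $\Psi$ is minimized exactly by one sweep for each $x$. Otherwise we use the following procedure, in which $s=\lceil\log_2(12N)\rceil$.

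**Coarse correction.** Let $z$ and $\Gamma>0$ with $\operatorname{gap}\Psi(z)\leqslant\Gamma$ be given.

1. Move the origin to $z$ and compute $\Psi'=KQ'+S'$.
2. Compress each term of $S'$ by Lemma 7 with $\eta=\Gamma/(4N)$. Denote the result by $\tilde\Psi=KQ'+\tilde S$.
3. Starting from $v=0$ and the bound $8\Gamma$, make five successive halving steps for $\tilde\Psi$. Denote their result by $v$.
4. Return $z+P(v/2)$.

**Lemma 9.** *The bound used in step 3 is valid, and the returned point has gap at most $\frac{11}{12}\Gamma$.*

*Proof.* After the shift, $\Psi(0)=0$ and $\Psi_*=\min\Psi\in[-\Gamma,0]$. Let $v^*$ minimize $\Psi'$. By Lemma 6, $\Psi'(0)\leqslant0$ and $3\Psi_*\leqslant\Psi'(v^*)\leqslant\Psi_*$.

Write $S'(v)=\sum_if_i(\ell_iv)$, where the $\ell_i$ are linear functionals, and put $p_i=\ell_iv^*$. Each $f_i$ is the sum of a finite convex function and the indicator of an interval. So the optimality conditions hold without a constraint qualification: there are $q_i\in\partial f_i(p_i)$ such that $K\nabla Q'[v^*]+\sum_iq_i\ell_i=0$. Applying this equality to $v^*$, we get

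$$KQ'[v^*]+\sum_i\bigl(f_i(0)-f_i(p_i)+q_ip_i\bigr)=\Psi'(0)-\Psi'(v^*)\leqslant3\Gamma\leqslant2^s\eta.$$

All terms on the left are nonnegative. So Lemma 7(i) applies at each $p_i$, and

$$\min\tilde\Psi\leqslant\tilde\Psi(v^*)\leqslant\Psi'(v^*)\leqslant\Psi_*. \tag{14}$$

On the other hand, (10) and Lemma 7(ii) give, whenever $\tilde\Psi(v)<\infty$,

$$\Psi(P(v/2))\leqslant\tfrac13\Psi'(v/2)\leqslant\tfrac16\bigl(\tilde\Psi(v)+\Gamma/4\bigr). \tag{15}$$

In particular $\min\tilde\Psi\geqslant6\Psi_*-\Gamma/4$. Since $\tilde\Psi(0)\leqslant0$, we obtain $\operatorname{gap}\tilde\Psi(0)\leqslant8\Gamma$.

After five halving steps, (14) gives $\tilde\Psi(v)\leqslant\Psi_*+\Gamma/4$. By (15),

$$\Psi(P(v/2))-\Psi_*\leqslant-\tfrac56\Psi_*+\tfrac1{12}\Gamma\leqslant\tfrac{11}{12}\Gamma.\qquad\square$$

Put

$$\nu=\ln(N_t+16),\qquad \mathcal E(N_t)=\exp\bigl(c\sqrt{\nu\ln\nu}\bigr)=N_t^{o(1)},$$

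where $c$ is a sufficiently large absolute constant. Below, $C$ denotes absolute constants.

**Theorem 1.** *A halving step for a model problem (5) with at most $N_t$ edges and with scalar functions of size $O(\ln 2N)$ can be made in $O\bigl((d^2+\ln2N)\,N\,\mathcal E(N_t)\bigr)$ operations.*

*Proof.* We make $\lceil18K\rceil$ steps of (12) with the preconditioner (7). By Lemmas 4 and 8 this is a halving step. If $M>K$, then by Lemma 9 each step of (12) needs $O(\ln K)$ coarse corrections. The halving steps inside them are made recursively, for the model problem $\tilde\Psi/(2K)$.

At every level the scalar functions have size $O(s)$. Indeed, shifts and addition of quadratic polynomials do not increase sizes, and the size produced by Lemma 7 does not depend on that of its input.

Put $\mu=(d^2+s)N_x$. The coarse matrices, the gradients and the linear terms produced by a shift cost $O(d^2N_xM)$ operations. The sweeps, the compression and the computation of $P$ cost

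$$O\Bigl(N_x\sum_B|B|^2s\Bigr)=O(KsN_xM).$$

So the cost $W$ of a halving step and the cost $W'$ of a halving step on the coarse tree satisfy

$$W\leqslant CK\ln K\,(K\mu M+W'),$$

with $W'=0$ if $M\leqslant K$. Since $M'\leqslant33M/K$, this gives

$$\frac WM\leqslant C\ln K\Bigl(K^2\mu+33\frac{W'}{M'}\Bigr).$$

As $K\geqslant33^2$, we have $M'\leqslant M/\sqrt K$, so there are at most $2\nu/\ln K$ coarsenings. Consequently

$$W\leqslant\mu N_tK^2(C\ln K)^{1+2\nu/\ln K}.$$

Take for $K$ the least even integer not smaller than $\max\{33^2,\exp\sqrt{\nu\ln\nu}\}$. Then the factor after $\mu N_t$ is at most $\mathcal E(N_t)$. □

We can now prove the main result.

**Theorem 2.** *Let the matrices $A_j$ have a common pattern with at most $d$ entries per row and satisfy (2), and let $y^0\in Y$. There is a deterministic method which produces $y^k\in Y$ and $u^k=Ly^k-r$ such that*

$$\frac\alpha2\|u^k-u^*\|^2\leqslant J(y^k)-J(y^*)\leqslant2^{-k}J(y^0),\qquad k\geqslant0. \tag{16}$$

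*One iteration costs at most*

$$C(1+c_0)\ln(2+c_0)\,(d^2+\ln2N)\,N\,\mathcal E(N_t)$$

*operations, with an absolute constant $C$. If $A_j=A$ is symmetric and positive semidefinite, one can take $c_0=2$.*

*Proof.* Let $F(y)=\frac\alpha2\|Ly-r\|^2$. Let $S$ be the sum of the tracking term and the indicator of $Y$. It has the form (6) with functions of bounded size.

Put $H_j=\tau^2A_j^TA_j$. Then $0\leqslant H_j\leqslant E$, and these matrices have a common pattern of at most $d^2N_x$ entries. The corresponding form is

$$Q[y]=\|Ry\|^2+\|\tau Ly-Ry\|^2.$$

By the triangle inequality and (2),

$$\tau^2\|Ly\|^2\leqslant2Q[y]\leqslant4(1+c_0)^2\tau^2\|Ly\|^2.$$

So (11) holds with $D=2\alpha\tau^{-2}Q$ and $\kappa=2(1+c_0)$. Up to an additive constant, each $\Psi_w$ is now a positive multiple of a model problem. By Lemma 8, one halving step for $F+S$ takes $O(\kappa\ln2\kappa)$ halving steps for model problems. Theorem 1 gives the cost.

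Since $J\geqslant0$, the initial gap is at most $J(y^0)$. If $J(y^0)=0$, then $y^0$ is optimal. Otherwise we obtain $y^{k+1}$ from $y^k$ by a halving step with $\Gamma=2^{-k}J(y^0)$. The iterates lie in $Y$ because their gaps are finite. The left inequality in (16) is (4). The last assertion is Lemma 1. □

The method solves no systems of linear equations. Different spatial nodes interact only through products with $A_j$, $A_j^T$ and linear combinations of the $A_j^TA_j$. All other work consists of scalar sweeps in time.

**Stopping criterion.** The right-hand side of (16) is known in advance. After $\lceil\log_2(1/\varepsilon)\rceil$ iterations the error in the goal function is at most $\varepsilon J(y^0)$. Lemma 2 supplies $y^0$. If all intervals in (3) contain zero, one can take $y^0=0$.

**Remark 1.** Control bounds $u\in U_{ad}$, where $U_{ad}$ is a box, can be penalized by adding $\frac\rho2\operatorname{dist}^2(Ly-r,U_{ad})$ to $F$. The proof of Theorem 2 applies to the penalized problem with $D=2(\alpha+\rho)\tau^{-2}Q$ and $\kappa=2(1+c_0)\sqrt{1+\rho/\alpha}$. Nonsmooth costs such as $|y-y_d|$ or $|Ry|$ with nonnegative weights can be included in $S$ without changing the estimate.

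## 4. An example with bounds on the control

Theorem 2 allows arbitrary node-dependent bounds on the state and its time derivative. We show that the same freedom for the control changes the nature of the problem, even for the deterministic one-dimensional heat equation.

**Theorem 3.** *Let $\mathcal G$ be a $k\times m$ matrix with entries $\pm1$, and let $X_i$, $Z_l$ be closed intervals. Consider scheme (1) with $r=0$ and the three-point mesh Laplacian, on a mesh with $N_x=6m+1$ interior nodes and $N_t=2k$ time steps. In $O(km)$ operations one can assign closed intervals to the nodal values of $y$, $Ry$ and $u$ so that the admissible states are in linear one-to-one correspondence with the points of*

$$\{\xi\in\mathbb R^m:\ \xi_i\in X_i\ \ \forall i,\quad(\mathcal G\xi)_l\in Z_l\ \ \forall l\}.$$

*The $\xi_i$ are nodal values of the state.*

*Proof.* Number the interior nodes $0,\dots,6m$. All intervals not specified below are $\mathbb R$. At the node $6i-5$ require $y_1\in X_i$ and $(Ry)_j=0$ for $j\geqslant2$. Denote the common value at this node by $\xi_i$.

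For each $l=1,\dots,k$ require $(Ry)_{2l}=0$ at all nodes, so that $u_{2l}=Ay_{2l}$. We omit the index $2l$. The condition $u(x)=0$ then means $y(x-1)+y(x+1)=2y(x)$. Require $y(0)=0$.

For $i=1,\dots,m$ put $a=6(i-1)$ and require $u(a+1)=0$. This gives $y(a+2)=2\xi_i-y(a)$. In addition impose one of two sets of conditions:

- $y(a+4)=0$ and $u(a+3)=u(a+4)=u(a+5)=0$, which gives $y(a+6)=-y(a+2)$;
- $y(a+3)=y(a+5)=0$ and $u(a+3)=u(a+5)=0$, which gives $y(a+6)=y(a+2)$.

For every $\xi$ these conditions determine $y$ uniquely and linearly. Moreover, $y(a+6)=\sigma_i(y(a)-2\xi_i)$, where $\sigma_i=1$ in the first case and $\sigma_i=-1$ in the second. Hence

$$y(6m)=-2\sum_{i=1}^m\sigma_i\sigma_{i+1}\cdots\sigma_m\,\xi_i.$$

Choose the signs so that $\sigma_i\cdots\sigma_m=-\mathcal G_{li}$ for all $i$, and require $y(6m)\in2Z_l$. □

The mesh has $N=O(km)$ nodes, and the target $y_d$ can be chosen to give the goal function any linear term in $\xi$. An extension of Lemma 2 and Theorem 2 to node-dependent control bounds would therefore solve dense systems of linear inequalities with coefficients $\pm1$ in almost linear time. We know of no such algorithm. The example says nothing about constant control bounds, and for them we have not proved a geometric rate at almost linear cost.
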